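# A short proof of a corrected central limit theorem for stochastic interventions in time series data: Are martingales needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

This note is prompted by a question that arises in evaluating heat alerts: why is a weighted average of outcomes from one time series approximately normal? Wu et al. (2021) state a central limit theorem for their estimator of a duration-$t_0$ incremental effect and argue from martingale theory. The difficulty is that the treatment windows of neighboring days overlap. First, we show that their theorem, as printed, is false for every $t_0\ge1$. Second, for fixed $t_0$, known propensity scores and bounded errors, we prove asymptotic normality whenever the average of the conditional variances and neighboring covariances converges in probability to a constant. For $t_0=0$ this is their statement. The corrected variance is due to Dempsey and Huch (2025); our contribution is the proof. It consists of one Taylor expansion and needs no martingale approximation, martingale limit theorem, blocking or stopping time. Finally, we repair the Wald interval for bounded outcomes and extend the corrected theorem to errors with uniformly integrable squares.

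*Keywords:* Central limit theorem; Incremental propensity score; Lag martingale; Time series.

## 1. Introduction

A heat alert may affect health for several days, and alerts are almost never issued in cool weather. To handle both features, Wu et al. (2021) adapted the incremental interventions of Kennedy (2019) to time series. Their estimator weights each day's outcome by a product over that day and the preceding $t_0$ days. Their main theorem, Proposition 1, asserts that the average of these terms is asymptotically normal, with variance equal to the limiting average of the daily conditional variances.

A proof faces two challenges. First, the daily errors are centered only given the history $t_0$ days earlier. For $t_0\ge1$ they need not be martingale differences, although Wu et al. treat them as such, by analogy with Bojinov and Shephard (2019) and Papadogeorgou et al. (2022). Second, the conditional variances are random, and no stationarity or mixing is assumed. The first challenge affects the statement itself. **For $t_0\ge1$ the printed proposition is false (Section 5), so we prove a corrected version.** It contains the printed statement for $t_0=0$ and in every case where the errors really are martingale differences.

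The closest earlier work is Dempsey and Huch (2025). They found the same gap in the framework of Bojinov and Shephard and obtained the variance used below. Their proof has four stages:

1. Decompose the sum into a martingale and a remainder, following Gordin (1969).
2. Check that the remainder is negligible and that the martingale satisfies a Lindeberg condition.
3. Prove a law of large numbers that matches the martingale's conditional variance with the covariances of the original errors.
4. Apply the martingale central limit theorem.

Their results cover vector arrays, growing lags and random limiting variances, and they imply our Proposition 1. Janson (2021) uses a similar martingale approximation for $m$-dependent variables. Ge and Liu (2026) treat time series experiments under functional dependence conditions, which are not assumed here.

We replace all four stages by a single calculation on the original errors. It combines two classical devices. One is to multiply the characteristic function by an exponential of the accumulated conditional variance, as in Brown (1971). The other is to expand around a lagged partial sum, as in Lindeberg's method for dependent variables (Rio, 1995; Neumann, 2013). Together they make the covariance terms cancel exactly. The only probabilistic limit theorem we invoke in the proof is Lévy's continuity theorem.

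Section 2 fixes notation and Section 3 defines the estimand. Section 4 states and proves the theorem. Section 5 gives the counterexamples, and Section 6 discusses scope. The Supplementary Materials contain the proof of unbiasedness and the proofs of the two extensions.

## 2. Set up

On day $t$ we observe covariates $C_t$, then a treatment $W_t\in\{0,1\}$, then an outcome $Y_t$. The history $H_t=(C_{1:t},W_{1:t-1},Y_{1:t-1})$ generates the $\sigma$-field $\mathcal F_t$. The propensity score $p_t(w,H_t)=P(W_t=w\mid\mathcal F_t)$ is taken to be known.

Given constants $\delta_t>0$, the incremental time-varying propensity score (ItvPS) intervention multiplies the odds of treatment by $\delta_t$. That is, it replaces $p_t$ by

$$
p_t^{\rm ItvPS}(w,h)=r_t(w,h)\,p_t(w,h),\qquad
r_t(w,h)=\frac{w\delta_t+1-w}{\delta_t\,p_t(1,h)+p_t(0,h)}.
$$

For a treatment path $w=w_{1:t}$, let $Y_t(w)$ be the potential outcome, assumed integrable, and let $H_s(w)$, $s\le t$, be the potential histories. The duration $t_0\ge0$ is fixed. The series has length $T$, and $n=T-t_0$.

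## 3. Causal Estimand and Identification

### 3.1 Estimand

The duration-$t_0$ estimand is the mean outcome on day $t$, given the history on day $t-t_0$, when the intervention is applied on days $t-t_0,\dots,t$:

$$
\tau_t=E\Big[\sum_{w}Y_t(w)\prod_{s=t-t_0}^{t}p_s^{\rm ItvPS}\{w_s,H_s(w)\}\ \Big|\ \mathcal F_{t-t_0}\Big],
\qquad \bar\tau=\frac1n\sum_{t=t_0+1}^T\tau_t .
$$

The first sum runs over the paths that agree with the observed treatments before day $t-t_0$.

### 3.2 Assumptions

**Assumption 1 (SUTVA).** Potential values do not depend on later treatments, and they equal the observed values along the observed path.

**Assumption 2 (Unconfoundedness).** For all $s\le t$ and all paths $w$, the treatment $W_s$ is independent of $\{Y_t(w),H_t(w)\}$ given $\mathcal F_s$.

**Assumption 3 (Weak overlap).** For some constant $\gamma$, $p_t^{\rm ItvPS}\le\gamma p_t$ for all $t$.

These are the assumptions of Wu et al., with sequential randomization written jointly for the outcome and the history, since the intervention responds to the history. Assumptions 1 and 2 serve only to establish the centering in (1) below. If $\tau_t$ is instead defined by the identification formula of Wu et al., conditional on $\mathcal F_{t-t_0}$, that centering follows directly from $r_sp_s=p_s^{\rm ItvPS}$.

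## 4. Estimation and Inference

### 4.1 Weighted Estimation

The estimators are

$$
\hat\tau_t=Y_t\prod_{s=t-t_0}^t r_s(W_s,H_s),\qquad
\hat{\bar\tau}=\frac1n\sum_{t=t_0+1}^T\hat\tau_t .
$$

Put $u_t=\hat\tau_t-\tau_t$ for $t>t_0$, and $u_t=0$ otherwise. For $t>t_0$,

$$
u_t\text{ is }\mathcal F_{t+1}\text{-measurable},\qquad E(u_t\mid\mathcal F_{t-t_0})=0. \tag{1}
$$

The first property is clear, and the second is proved in Section S.1.

Wu et al. take the errors to be bounded, in the paragraph preceding their proposition, and so do we: $|u_t|\le K$. By Assumption 3, this holds with $K=2\gamma^{t_0+1}M$ when $|Y_t|\le M$.

### 4.2 Statistical Inference

The printed proposition claims that

$$
\frac1n\sum_{t=t_0+1}^T E(u_t^2\mid\mathcal F_{t-t_0})\overset{p}{\longrightarrow}V^*>0 \tag{2}
$$

implies $\sqrt n(\hat{\bar\tau}-\bar\tau)\overset{d}{\to}\mathcal N(0,V^*)$. This omits the covariances between overlapping windows. To include them, define for $t>t_0$

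$$
b_t=\sum_{j=1}^{t_0}u_{t-j},\qquad v_t=E(u_t^2+2u_tb_t\mid\mathcal F_{t-t_0}),
$$

and put $v_t=0$ otherwise. Write $S_t=\sum_{s\le t}u_s$ and $A_t=\sum_{s\le t}v_s$, so that $\sqrt n(\hat{\bar\tau}-\bar\tau)=S_T/\sqrt n$.

**Proposition 1 (Asymptotic Normality).** *Let Assumptions 1–3 hold, with $t_0$ fixed, known propensity scores and $|u_t|\le K$ for all $t$. If $A_T/n\overset{p}{\to}\sigma^2$ for a constant $\sigma^2$, then*

$$
\sqrt n\,(\hat{\bar\tau}-\bar\tau)\overset{d}{\longrightarrow}\mathcal N(0,\sigma^2).
$$

*Proof.* Fix $\theta\in\mathbb R$, put $\lambda=\theta/\sqrt n$, and let

$$
Z_t=\exp\big(i\lambda S_t+\tfrac12\lambda^2A_t\big),\qquad 0\le t\le T.
$$

Each $O(\cdot)$ below is a nonrandom bound whose constant depends only on $K$, $t_0$ and $\theta$. Since $|v_t|\le(2t_0+1)K^2$, we have $\lambda^2A_t=O(1)$, and hence $Z_t=O(1)$.

For $t_0<t\le T$, Taylor's formula for the exponential gives

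$$
\begin{aligned}
Z_t-Z_{t-1}&=Z_{t-1}\big\{i\lambda u_t+\tfrac12\lambda^2(v_t-u_t^2)+O(n^{-3/2})\big\},\\
Z_{t-1}&=Z_{t-t_0-1}\big\{1+i\lambda b_t+O(n^{-1})\big\}.
\end{aligned}
$$

Substituting the second line into the right side of the first,

$$
Z_t-Z_{t-1}=Z_{t-t_0-1}\big\{i\lambda u_t+\tfrac12\lambda^2(v_t-u_t^2-2u_tb_t)\big\}+O(n^{-3/2}).
$$

The factor $Z_{t-t_0-1}$ is $\mathcal F_{t-t_0}$-measurable. The term in braces has mean zero given $\mathcal F_{t-t_0}$, by (1) and the definition of $v_t$. Taking expectations, summing over the $n$ values of $t$ and using $Z_{t_0}=1$, we obtain

$$
E Z_T=1+O(n^{-1/2}). \tag{3}
$$

Because $A_T/n\overset{p}{\to}\sigma^2$, the difference $Z_T-\exp(i\lambda S_T+\theta^2\sigma^2/2)$ tends to zero in probability. It is bounded, so its mean also tends to zero. Thus

$$
E\exp(i\theta S_T/\sqrt n)\longrightarrow\exp(-\theta^2\sigma^2/2)\quad\text{for every }\theta.
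$$

This forces $\sigma^2\ge0$, and Lévy's continuity theorem gives the result. ∎

The link with the printed statement is the covariance term

$$
\Gamma_T=\frac2n\sum_{t=t_0+1}^TE(u_tb_t\mid\mathcal F_{t-t_0}).
$$

**Corollary 1.** *Let Assumptions 1–3 and (2) hold, with $t_0$ fixed, known propensity scores and bounded errors.*

*(a) If $t_0=0$, or more generally if $E(u_t\mid\mathcal F_t)=0$ for all $t$, then $\sqrt n(\hat{\bar\tau}-\bar\tau)\overset{d}{\to}\mathcal N(0,V^*)$.*

*(b) If $\Gamma_T\overset{p}{\to}\Gamma$ for a constant $\Gamma$, then the limit is $\mathcal N(0,V^*+\Gamma)$. In this case the printed conclusion holds if and only if $\Gamma=0$.*

*Proof.* By (2), $A_T/n=V^*+\Gamma_T+o_p(1)$, so Proposition 1 gives (b). In case (a), $\Gamma_T=0$ because $b_t$ is $\mathcal F_t$-measurable. ∎

Two extensions follow. They are proved in Sections S.2 and S.3, and neither is used in the proof above. Here $z=z_{1-\alpha/2}$ is the standard normal quantile.

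**Corollary 2 (Wald Interval).** *In the setting of Corollary 1(b), suppose the outcomes are uniformly bounded. Then $V^*+\Gamma\le(t_0+1)V^*$, and the interval*

$$
\hat{\bar\tau}\pm\frac zn\Big\{(t_0+1)\sum_{t=t_0+1}^T\hat\tau_t^2\Big\}^{1/2}
$$

*covers $\bar\tau$ with asymptotic probability at least $1-\alpha$.*

The interval of Wu et al. is the same expression without the factor $t_0+1$.

**Proposition 2 (Unbounded Errors).** *For $\sigma^2\ge0$, Proposition 1 remains true if the bound $|u_t|\le K$ is replaced by uniform integrability of $\{u_t^2\}$.*

By Assumption 3 and Jensen's inequality, uniform integrability holds if $\sup_tE|Y_t|^{q}<\infty$ for some $q>2$.

## 5. Counterexamples

In each example the $W_t$ are independent fair coin flips, independent of any other source of randomness, so Assumptions 1–3 hold. Write $\varepsilon_t=2W_t-1$, with $\varepsilon_t=0$ for $t\le0$.

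**Example 1 (The printed variance is wrong).** Take $t_0\ge1$, $\delta_t=1$ and $Y_t=\varepsilon_{t-t_0}+\dots+\varepsilon_t$. All weights equal one, $\tau_t=0$, and $u_t=Y_t$ is bounded. Condition (2) holds with $V^*=t_0+1$. However,

$$
S_T=(t_0+1)\sum_{s\le T}\varepsilon_s+O(1),
$$

so the limit is $\mathcal N\{0,(t_0+1)^2\}$.

Moreover, $n^{-1}\sum_t\hat\tau_t^2\overset{p}{\to}t_0+1$. The uncorrected 95% interval therefore has limiting coverage $2\Phi(1.96/\sqrt{t_0+1})-1$, which is about 83% for $t_0=1$ and 74% for $t_0=2$. The factor in Corollary 2 cannot be reduced.

The failure also occurs with nontrivial weights. For $Y_t\equiv1$, $\delta_t=3$ and $t_0=1$, we have $u_t=(\varepsilon_{t-1}+\varepsilon_t)/2+\varepsilon_{t-1}\varepsilon_t/4$. Then $V^*=9/16$, whereas $\sigma^2=17/16$.

**Example 2 (The limit need not be normal).** Take $t_0\ge1$ and $\delta_t=1$. Let $C_1$ be a fair random sign, and put $Y_t=\varepsilon_t+C_1\varepsilon_{t-t_0}$. Condition (2) holds with $V^*=2$, but $S_T=(1+C_1)\sum_{s\le T}\varepsilon_s+O(1)$. The limit is an equal mixture of a point mass at zero and $\mathcal N(0,4)$. Changing the variance alone therefore cannot rescue the printed statement; a further hypothesis is needed.

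**Example 3 (A tail condition is needed).** Take $t_0=0$ and $\delta_t=1$. Let the $Y_t$ be independent, equal to $t$ or $-t$ with probability $1/(2t^2)$ each, and zero otherwise. Then $V^*=1$. By the Borel–Cantelli lemma only finitely many $Y_t$ are nonzero, so $S_T/\sqrt n\to0$.

**Example 4 (Estimated scores change the limit).** Take $t_0=0$, $\delta_t=3$ and $Y_t\equiv1$, so that $V^*=1/4$. Replace the propensity score by its maximum likelihood estimate $T^{-1}\sum_tW_t$. Then $\hat{\bar\tau}=1=\bar\tau$ exactly. The printed limit thus does not carry over to estimated scores, even under a correct parametric model.

## 6. Discussion

For bounded errors and a fixed duration, asymptotic normality follows from identity (3) alone. The product $u_tb_t$ arises when the exponential is moved back $t_0$ days, and this one step both identifies the missing covariance and proves the limit. Boundedness keeps $Z_t$ bounded, which is why no stopping time is required.

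Our results concern one site, fixed $t_0$ and known propensity scores. They do not address the confidence sequences, the meta-analysis or the empirical findings of Wu et al. Our account of their argument is based on the main text of their article; we have not seen its supplement. For growing lags and random limiting variances, see Dempsey and Huch (2025).

## Supplementary Materials

### S.1 Proof of the centering in (1)

This is the usual sequential weighting argument (Robins, 1986). Fix a path $w\in\{0,1\}^t$. Let $D_s$ be the indicator of $W_{1:s}=w_{1:s}$, with $D_0=1$. Then $D_{s-1}$ is $\mathcal F_s$-measurable, and $H_s=H_s(w)$ when $D_{s-1}=1$. For any integrable function $G$ of $\{Y_t(w),H_t(w)\}$, Assumption 2 therefore gives

$$
E(D_sG\mid\mathcal F_s)=E\big[D_{s-1}\,p_s\{w_s,H_s(w)\}\,G\mid\mathcal F_s\big].
$$

The product $p_s\{w_s,H_s(w)\}G$ is again such a function, so the identity can be iterated.

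Start from $G=Y_t(w)\prod_{s=t-t_0}^tr_s\{w_s,H_s(w)\}$. It is integrable because $r_s\le\max(\delta_s,1/\delta_s)$, and $D_tG=D_t\hat\tau_t$ by Assumption 1. Applying the identity for $s=t,t-1,\dots,t-t_0$, together with the tower property, yields

$$
E(D_t\hat\tau_t\mid\mathcal F_{t-t_0})
=E\Big[D_{t-t_0-1}\,Y_t(w)\prod_{s=t-t_0}^tp_s^{\rm ItvPS}\{w_s,H_s(w)\}\ \Big|\ \mathcal F_{t-t_0}\Big].
$$

Summing over $w$ gives $E(\hat\tau_t\mid\mathcal F_{t-t_0})=\tau_t$. ∎

### S.2 Proof of Corollary 2

If square-integrable variables $x_t$ satisfy (1), then terms more than $t_0$ days apart are orthogonal. Splitting the days into residue classes modulo $t_0+1$ and applying the Cauchy–Schwarz inequality gives

$$
E\Big(\sum_tx_t\Big)^2\le(t_0+1)\sum_tEx_t^2. \tag{4}
$$

The same orthogonality shows that $ES_T^2=EA_T$. Bounded convergence and (4) then give $V^*+\Gamma\le(t_0+1)V^*$.

Next apply (4) to the bounded variables $x_t=\hat\tau_t^2-E(\hat\tau_t^2\mid\mathcal F_{t-t_0})$. Since $E(\hat\tau_t^2\mid\mathcal F_{t-t_0})\ge E(u_t^2\mid\mathcal F_{t-t_0})$, we get $n^{-1}\sum_t\hat\tau_t^2\ge V^*+o_p(1)$.

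For any $0<V<V^*$, the coverage is therefore at least

$$
P\big\{|S_T|/\sqrt n\le z\sqrt{(t_0+1)V}\big\}-o(1).
$$

Apply Corollary 1(b) and let $V\uparrow V^*$. ∎

### S.3 Proof of Proposition 2

The derivation of (3) used only (1) and boundedness, so it also applies to sequences that depend on $T$. We apply it after truncating and stopping, as in Brown (1971). Fix $\theta$ and $\epsilon>0$. Constants $C$ below do not depend on $\epsilon$, $K$ or $T$. Primes mark quantities built from the modified errors.

*Truncation.* Choose $K$ such that $\|u_t\mathbf 1_{|u_t|>K}\|_2\le\epsilon$ for all $t$. For $t>t_0$, set

$$
u_t'=u_t\mathbf 1_{|u_t|\le K}-E(u_t\mathbf 1_{|u_t|\le K}\mid\mathcal F_{t-t_0}),
$$

and put $u_t'=0$ otherwise. This sequence satisfies (1), with $|u_t'|\le2K$, $\|u_t'\|_2\le\|u_t\|_2\le C$ and $\|u_t-u_t'\|_2\le\epsilon$. By (4) and the Cauchy–Schwarz inequality,

$$
E|S_T-S_T'|\le C\epsilon\sqrt n,\qquad E\Delta\le C\epsilon n,\quad\text{where }\Delta=\sum_{t\le T}|v_t-v_t'|. \tag{5}
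$$

*Stopping.* Let $I_t$ be the indicator that $A_s'\le(\sigma^2+1)n$ for all $s\le t$. It is nonincreasing in $t$, and it is $\mathcal F_{t-t_0}$-measurable for $t>t_0$. Hence $u_t''=I_tu_t'$ satisfies (1), $v_t''=I_tv_t'$, and $A_T''\le(\sigma^2+1)n$.

The function

$$
f(x,a)=\exp\{i\theta x+\tfrac12\theta^2\min(a,\sigma^2+1)\}
$$

is bounded and Lipschitz. Identity (3), applied to $u_t''$, gives

$$
Ef(S_T''/\sqrt n,A_T''/n)\to1. \tag{6}
$$

*Stopping is rare.* The $v_t'$ are bounded. We can therefore fix $J$ so that, for large $T$, every $A_s'$ with $s\le T$ lies within $n/2$ of some $A_{s_j}'$, where $s_j=\lfloor jT/J\rfloor$ and $1\le j\le J$.

By hypothesis, $A_{s_j}/n\overset{p}{\to}j\sigma^2/J\le\sigma^2$. With probability tending to one, all $A_{s_j}$ are thus at most $(\sigma^2+1/4)n$. On that event, $I_T=0$ forces $\Delta>n/4$. Markov's inequality and (5) give $\limsup P(I_T=0)\le C\epsilon$.

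*Conclusion.* When $I_T=1$, we have $(S_T'',A_T'')=(S_T',A_T')$. Combining this with (5) and (6),

$$
\limsup_{T\to\infty}\big|Ef(S_T/\sqrt n,A_T/n)-1\big|\le C\epsilon.
$$

Since $\epsilon$ is arbitrary and $A_T/n\overset{p}{\to}\sigma^2$, it follows that $Ef(S_T/\sqrt n,\sigma^2)\to1$. This says that $E\exp(i\theta S_T/\sqrt n)\to\exp(-\theta^2\sigma^2/2)$, and Lévy's continuity theorem applies. ∎
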